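# Sharp Sampling Bounds for Persistence-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chazal, Guibas, Oudot and Skraba proved that their algorithm ToMATo counts the prominent peaks of a Lipschitz density correctly, except with probability exponentially small in the sample size, provided that a gap separates these peaks from the topological noise. We determine the true exponent of the algorithm when the gap is small compared to the noise level. In dimension $m$ it exceeds theirs by a factor of more than $40^m/m^{3/2}$, and it is within a factor $2e$ of the best exponent that any method can have. Replacing the Rips graph by a graph with no scale parameter removes this last factor.

We also show that the resulting sample size is asymptotically optimal among all methods up to a factor $3/2$, and optimal with its exact constant when the prominence threshold is small. The upper bounds hold on Riemannian manifolds of bounded geometry, and the lower bounds in Euclidean space.

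*Additional Key Words and Phrases:* Clustering, Mode Seeking, Topological Persistence, Minimax Lower Bounds, Isoperimetry

## 1. INTRODUCTION

A density-based clustering method has to decide which peaks of the density deserve a cluster of their own. Topological persistence offers a criterion: a peak matters if it is *prominent*, meaning that one must descend a long way from it before reaching higher ground. This paper asks how many sample points are needed to count the prominent peaks. We first review what is known.

*Persistence-based clustering* was developed in [Chazal et al. 2013]. Their algorithm, ToMATo, receives $n$ points drawn from a $c$-Lipschitz density $f$ on an $m$-dimensional manifold. Their main theorem (Theorem 9.2) assumes that the pairwise distances and the values of $f$ at these points are known, and that no peak has prominence between $d_1$ and $d_2$. Put $g=d_2-d_1$. Take the Rips graph of parameter $\delta<g/(5c)$, with $\delta$ below the convexity radius, and a merging threshold in $(d_1+2c\delta,\ d_2-3c\delta)$. The theorem says that the number of clusters is then wrong with probability at most a covering number times $e^{-nq}$. In $\mathbb R^m$ the exponent is

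$$q=\tfrac34\,c\delta\,\omega_m(\delta/8)^m<\frac{3\,\omega_m}{20\cdot 40^m}\,\frac{g^{m+1}}{c^m},\tag{1}$$

where $\omega_m$ is the volume of the unit ball. Later work has treated the consistency of the hill-climbing step [Arias-Castro and Qiao 2022] and a multi-parameter extension [Andrianirina and Carrière 2026]. We know of no sharp form of (1), and of no lower bound in this model.

*Cluster tree estimation* [Chaudhuri and Dasgupta 2010; Kpotufe and von Luxburg 2011; Wang et al. 2019] and *persistence-based mode inference* [Henneuse 2024] address the model in which the values of $f$ are unknown. They provide rates of convergence, often with lower bounds of the same order. The tool from this literature that comes closest to our needs is the connectedness theorem of [Chaudhuri et al. 2014], which follows a path through sampled half-balls of radius $r$, using edges of length $\sqrt2\,r$. Applied to ToMATo, it would use up $(1+1/\sqrt2)cr$ of the gap, and so it would still lose a factor exponential in $m$.

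*Our contribution.* The arguments above require sample points in all balls or half-balls of a certain radius. We ask instead how much probability mass the sample must miss before the algorithm can break a cluster in two. The answer is the mass of a slab for the Rips graph, and the mass of a double cone for a better chosen graph. For a gap $g$, the double cone has mass

$$\nu(g)=\frac{4\,\omega_{m-1}}{m(m+1)}\,\frac{g^{m+1}}{c^m}.\tag{2}$$

A density can be altered inside this double cone so as to gain a cluster, and therefore the same quantity limits every method.

Several ingredients come from elsewhere. Our graph encodes the least Lipschitz extension of the data [McShane 1934]. Its edge values are those of a weighted Rips filtration [Anai et al. 2020], and Lipschitz extensions were used to bound barcodes in [Chubet et al. 2022]. Discretizing empty regions and bounding their volume by isoperimetry is standard for random geometric graphs [Penrose 2003]. Our lower bounds use Le Cam's method [Tsybakov 2009], on a family modeled on the hard inputs for the AND–OR function in [Ambainis 2002].

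*Paper layout.* Part I (Sections 2 through 4) presents the algorithm, its parameters and the guarantees. Part II (Sections 5 through 9) contains the formal statements and proofs.

## PART I: *APPROACH AND GUARANTEES*

## 2. THE ALGORITHM

*ToMATo.* The input is a graph $G$ with a value $f(i)$ at each vertex, and a threshold $\tau>0$. The vertices are processed by decreasing value, with ties broken in a fixed way, and are grouped into *entries*. A vertex $i$ with no earlier neighbor starts a new entry and is its *root*. Any other vertex $i$ joins the entry of its highest neighbor. That entry is then compared in turn with the entry of each earlier neighbor of $i$. The two are merged if one of their roots has value less than $f(i)+\tau$, and the earlier root is kept. The output clusters are the final entries whose roots have value at least $\tau$.

We leave this procedure unchanged and run it on two graphs built over the sample $P$.

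*The Rips graph* $R_\delta(P)$ joins two points when their distance is at most $\delta$.

*The cone graph* $\Gamma_c(P)$ joins every pair $x,y\in P$ through an auxiliary middle vertex of value

$$w(x,y)=\tfrac12\big(f(x)+f(y)-c\,\mathrm d(x,y)\big).$$

This is the height at which the cones of slope $c$ hanging from $x$ and $y$ meet. Since $f$ is $c$-Lipschitz, $w(x,y)\le\min\{f(x),f(y)\}$. We break ties in favor of data points, so auxiliary vertices are never roots, and we delete them from the output. The running time is $O(n^2\log n)$.

## 3. PARAMETER SELECTION

Besides the function $\nu$ of (2), two masses govern the choice of parameters:

$$\sigma(a)=\omega_m\Big(\frac ac\Big)^m\Big(d_2-\frac{m\,a}{m+1}\Big),\qquad \kappa(\delta,b)=\frac{\omega_{m-1}}{m}\,\frac{\delta\,b^m}{c^{m-1}}.$$

The first is the mass within distance $a/c$ of the apex of a cone of height $d_2$ and slope $c$. It increases with $a\in[0,d_2]$. The second is the mass of a slice of thickness $\delta$ across a straight ridge of height $b$ and slope $c$.

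*Cone graph.* The best threshold is the $\tau\in(d_1,d_2)$ for which $\nu(\tau-d_1)=\sigma(d_2-\tau)$. We call this common value $q^*$. For each fixed $\varepsilon\in(0,1)$, the ratio $\sigma(\varepsilon g)/\nu(g)$ tends to infinity as $g/d_1\to0$. Hence $q^*/\nu(g)\to1$ in this limit.

*Rips graph.* Here one maximizes $\kappa(\delta,\tau-d_1)$ subject to $\tau<d_2-c\delta/2$. The best choice is $c\delta=2g/(m+1)$, with $\tau$ just below $d_2-g/(m+1)$. It makes $\kappa$ arbitrarily close to

$$\frac{\nu(g)}{2(1+1/m)^m}>\frac{\nu(g)}{2e}.\tag{3}$$

## 4. THEORETICAL GUARANTEES

We use the model of [Chazal et al. 2013, Theorem 9.2], in which distances and density values are exact. On a curved manifold, $g/c$ must be below a scale set by the geometry.

**RESULT 1 (THEOREM 8.1).** *ToMATo returns the correct number of clusters except with probability $O(q^{-1}e^{-(1-\varepsilon)nq})$. On the cone graph this holds for every $\tau\in(d_1,d_2)$, with $q=\min\{\nu(\tau-d_1),\sigma(d_2-\tau)\}$. On the Rips graph it holds for $g/d_1$ small and $\tau$ away from the ends of $(d_1,\ d_2-c\delta/2)$, with $q=\kappa(\delta,\tau-d_1)$.*

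As $g/d_1\to0$, the best exponents exceed the right-hand side of (1) by the following factors.

| Dimension | Rips graph | Cone graph |
|---|---|---|
| 2 | $1.01\times10^3$ | $4.53\times10^3$ |
| 3 | $2.25\times10^4$ | $1.07\times10^5$ |
| 5 | $1.71\times10^7$ | $8.53\times10^7$ |

Since $\omega_{m-1}/\omega_m\ge\sqrt{m/2\pi}$, both factors exceed $40^m/m^{3/2}$ for all $m\ge2$. With no condition on $g/d_1$, the cone graph with $\tau=d_1+g/2$ still gains at least $20^m/m^{3/2}$.

**RESULT 2 (THEOREM 9.1).** *In $\mathbb R^m$, for $d_1>0$ and $d_2$ below a constant, every method has worst-case error probability at least $\frac12\big(1-\min\{2q^*,\nu(g)\}\big)^n$. The exponent $\kappa$ for the Rips graph cannot be improved either.*

So the cone graph is optimal up to a factor 2 in $q$ whatever the ratio $g/d_1$, and this factor tends to 1 as $g/d_1\to0$.

**RESULT 3 (COROLLARY 8.2 AND THEOREM 9.2).** *Let $g\to0$ and $g/d_1\to0$, and put $n_0=\nu(g)^{-1}\log(1/\nu(g))$. Then $(1+\varepsilon)n_0$ points suffice on the cone graph, and $2e\,n_0$ points suffice on the Rips graph. In $\mathbb R^m$, for $d_2$ below a constant, no method succeeds with $(2/3-\varepsilon)n_0$ points. If $\nu(d_2)^2\le\nu(g)$, no method succeeds with $(1-\varepsilon)n_0$ points.*

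The hidden constant in Result 1 depends only on $m$ and $\varepsilon$, but it grows quickly with $m$. The gains are therefore asymptotic, as $n\to\infty$ or $g\to0$ in fixed dimension.

## PART II: *THEORETICAL ANALYSIS*

Throughout this part:

- $\mathbb X$ is a complete connected Riemannian manifold without boundary, of dimension $m\ge2$, with bounded sectional curvature and positive injectivity radius;
- $f$ is a $c$-Lipschitz probability density on $\mathbb X$, $\mu$ is the associated measure, and $F^t=\{f\ge t\}$;
- $P$ consists of $n$ independent points of law $\mu$.

Balls $B(x,r)$ are open. By Rauch's comparison theorem, for each $\eta\in(0,\frac12]$ there is a positive $\varrho_\eta$, at most the injectivity radius, with the following property. On balls of radius at most $\varrho_\eta$, normal coordinates change the Hausdorff measures $\mathcal H^m$ and $\mathcal H^{m-1}$ by a factor between $1-\eta$ and $(1-\eta)^{-1}$. In $\mathbb R^m$ we take $\varrho_\eta=\infty$.

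Multiplying distances by $c^{1/(m+1)}$ and heights by $c^{-m/(m+1)}$ makes $f$ a 1-Lipschitz density. It preserves $\nu$, $\sigma$, $\kappa$, the ratio $g/(c\varrho_\eta)$ and the output of the algorithm. *We therefore take $c=1$ in Sections 5 through 7 and in all proofs.*

The analysis has four steps:

1. the sample is unlikely to miss a heavy set of small diameter (Section 6);
2. if the graph underestimates the height of a pass, then such a set has been missed (Section 7);
3. accurate passes give the correct clusters (Section 8);
4. the extremal sets of step 2 yield lower bounds (Section 9).

## 5. BACKGROUND ON MERGE HEIGHTS

The *merge height* $h_f(x,y)$ is the supremum of $\min_\gamma f$ over the paths $\gamma$ from $x$ to $y$. In a graph, $h_G(x,y)$ is the largest possible minimum vertex value on a path from $x$ to $y$, or $-\infty$ if there is no path. Both functions satisfy

$$h(x,z)\ge\min\{h(x,y),\,h(y,z)\}.\tag{4}$$

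The function $h_f$ is 1-Lipschitz in each argument. Along a shortest path from $x$ to $y$ we have $f\ge w(x,y)\ge\min\{f(x),f(y)\}-\mathrm d(x,y)/2$. Consequently, on $P\times P$,

$$h_G\le h_f+\xi,\quad\text{where }\xi=0\text{ for the cone graph and }\xi=c\delta/2\text{ for the Rips graph.}\tag{5}$$

Call $y$ *elder* than $x$ if $f(y)>f(x)$. Ties are broken lexicographically in the coordinates of a fixed Euclidean embedding of $\mathbb X$, so that every nonempty compact set has an eldest point. The *prominence* of $x$ is $f(x)-\sup\{h_f(x,y): y\text{ elder than }x\}$, and a *peak* is a point of positive prominence. The peaks correspond to the off-diagonal points of the 0-dimensional persistence diagram of $f$.

*Definition 5.1* ([Chazal et al. 2013]). Let $d_2>d_1\ge0$. The density $f$ is *$(d_1,d_2)$-separated* if each peak either has prominence less than $d_1$, or has prominence at least $d_2$ and height greater than $d_2$. We write $K=K(f)$ for the number of peaks of the second kind, and $p_1,\dots,p_K$ for these peaks.

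**LEMMA 5.2.** *If $f$ is $(d_1,d_2)$-separated, then $K$ is finite and:*

(i) *for $i\ne j$, $h_f(p_i,p_j)\le\min\{f(p_i),f(p_j)\}-d_2$ and $\mathrm d(p_i,p_j)\ge2d_2$;*

(ii) *every $x$ with $f(x)>0$ has an index $i$ such that $h_f(x,p_i)\ge f(x)-d_1$.*

PROOF. The first inequality in (i) follows from the prominence of the younger peak, and the second follows from the first. For $t>0$ the closed set $F^t$ is bounded, since otherwise there would be infinitely many disjoint balls with mass bounded below. So $F^t$ is compact, and $K$ is finite.

For (ii), fix $t\in(d_1,d_2)$. Let $p$ be the eldest point of the compact set $\{y\in F^{f(x)}:h_f(x,y)\ge f(x)-t\}$. A point $y$ elder than $p$ lies outside this set, so (4) gives $h_f(p,y)<f(x)-t\le f(p)-t$. Thus $p$ has prominence at least $t$ and is one of the $p_i$. Now let $t$ decrease to $d_1$. □

**LEMMA 5.3.** *When ToMATo terminates:*

(i) *distinct roots $v,v'$ satisfy $h_G(v,v')\le\min\{f(v),f(v')\}-\tau$;*

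(ii) *the root $v$ of the entry of any vertex $x$ satisfies $f(v)\ge f(x)$ and $h_G(x,v)>f(x)-\tau$.*

PROOF. Entries are always connected. After vertex $i$ is processed, call an entry *young* if its root has value less than $f(i)+\tau$. We show by induction that each young entry is a whole component of the graph induced on the processed vertices. A young entry not containing $i$ was young, hence a component, at the previous step. It is not adjacent to $i$, or it would have been merged. If the entry of $i$ is young, then it was young throughout the step. It has therefore absorbed all the adjacent entries, and these were young, hence components. This completes the induction.

Suppose (i) fails, with $v'$ later than $v$. Take a path from $v$ to $v'$ whose values all exceed $f(v')-\tau$. When its last vertex is processed, the entry of $v'$ is young and so contains $v$, a contradiction.

For (ii), let $v$ be the root of the entry of $x$ once all vertices of value greater than $f(x)-\tau$ have been processed. Both inequalities hold for $v$. Any later merge involves a root of value less than $f(x)$, so $v$ remains the root. □

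## 6. HOLES IN THE SAMPLE

*Definition 6.1.* An *$(r,\Lambda,q)$-hole* is a measurable set $U\subseteq\mathbb X$ with $\mathrm d(U,P)\ge r$, $\operatorname{diam}U\le\Lambda r$ and $\mu(U)\ge q$.

Put $\Phi_n(q)=(1-q)_+^n/q$. This function is non-increasing in $q$, and $\Phi_n(q)\le e^{-nq}/q$.

**LEMMA 6.2.** *If $(\Lambda+2)r\le\varrho_{1/2}$, then an $(r,\Lambda,q)$-hole exists with probability at most $C\,\Phi_n(q)$, where $C$ depends only on $m$ and $\Lambda$.*

PROOF. Partition $\mathbb X$ into the Voronoi cells of a maximal $r/3$-separated set. Each cell lies within $r/3$ of its center. By comparing volumes, a closed ball of radius $(\Lambda+1)r$ contains at most $M=M(m,\Lambda)$ centers.

Given a hole $U$, let $V$ be the union of the cells that meet it. Then $V\cap P=\emptyset$ and $\mu(V)\ge q$. The centers of these cells lie within $(\Lambda+1)r$ of one another. So $V$ has at most $M$ cells, and one of them has mass at least $q/M$. The partition has at most $M/q$ cells of such mass, and each belongs to at most $2^M$ possible sets $V$. A fixed set of mass at least $q$ misses $P$ with probability at most $(1-q)_+^n$. The union bound gives the claim with $C=M2^M$. □

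## 7. APPROXIMATING THE MERGE HEIGHTS OF $f$

Inequality (5) bounds $h_G$ from above. For the other direction, call $G$ *$b$-faithful above $t$* if, for all $x,y\in P\cap F^t$ and all $s\ge0$,

$$h_f(x,y)>s+b\ \Longrightarrow\ h_G(x,y)>s.$$

**THEOREM 7.1.** *For each $\eta\in(0,\frac12]$ there is $\Lambda=\Lambda(m,\eta)$ such that the following holds for $0<b\le\varrho_\eta$ and every $t$.*

(i) *If the cone graph is not $b$-faithful above $t$, then there is an $\big(\eta b/4,\ \Lambda,\ (1-\eta)^{m+2}\nu(b)\big)$-hole.*

(ii) *Let $2\eta b<\delta\le b/\eta$, and assume that every point of $F^{t-b}$ is within $\eta b$ of $P$. If $R_\delta(P)$ is not $b$-faithful above $t$, then there is an $\big(\eta b/4,\ \Lambda,\ (1-\eta)^{m+1}\kappa(\delta-2\eta b,b)\big)$-hole.*

We use two classical facts.

- *Isoperimetry in a ball* [Bokowski and Sperner 1979]. If an open subset of an open Euclidean ball of radius $r$ has half its volume, then its boundary relative to the ball has $\mathcal H^{m-1}$-measure at least $\omega_{m-1}r^{m-1}$.
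- *The coarea inequality* [Federer 1969]. If $\varphi$ is 1-Lipschitz and $\psi\ge0$ is measurable, then $\int\psi\,d\mathcal H^m\ge\int_{\mathbb R}\int_{\{\varphi=u\}}\psi\,d\mathcal H^{m-1}du$.

The first implies that a tube, however it winds, cannot be cut much more cheaply than a straight one.

**LEMMA 7.2.** *Let $\gamma$ be a path from $x$ to $y$, let $\varphi$ be continuous, and let $0<r\le\varrho_\eta$. If $\varphi<u$ on $B(x,r)$ and $\varphi>u$ on $B(y,r)$, then*

$$\mathcal H^{m-1}\{z:\varphi(z)=u,\ \mathrm d(z,\gamma)<r\}\ge(1-\eta)\,\omega_{m-1}r^{m-1}.$$

PROOF. Let $\theta(z)$ be the fraction of the ball of radius $r$ in $T_z\mathbb X$ that $\exp_z$ maps into $\{\varphi<u\}$. Write $\theta(z)$ as an integral over $\{\varphi<u\}\cap B(z,r)$. Dominated convergence then shows that $\theta$ is continuous. Since $\theta(x)=1$ and $\theta(y)=0$, some $z\in\gamma$ has $\theta(z)=\frac12$. Apply the isoperimetric inequality in $T_z\mathbb X$. The relative boundary is mapped into $\{\varphi=u\}\cap B(z,r)$. □

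The next lemma adds up these cuts. It also confines them to a set of diameter $O(b)$, as Lemma 6.2 requires.

**LEMMA 7.3.** *Let $0<b\le\varrho_\eta$, let $\gamma$ be a path in $F^b$ from $x$ to $y$, and let $\varphi$ be 1-Lipschitz. Let $I$ be a nonempty open interval of length at most $b/\eta$, and let $\rho:I\to(0,(1-\eta)b]$ be continuous. Assume that:*

(a) *for all $u\in I$, $\varphi<u$ on $B(x,\rho(u))$ and $\varphi>u$ on $B(y,\rho(u))$;*

(b) *the set $W=\{z:\varphi(z)\in I,\ \mathrm d(z,\gamma)<\rho(\varphi(z))\}$ is at distance at least $\eta b/2$ from $P$.*

*Then there is an $(\eta b/4,\ \Lambda,\ (1-\eta)q)$-hole, where $\Lambda=\Lambda(m,\eta)$ and*

$$q=\omega_{m-1}\int_I\int_0^b\min\{r,\rho(u)\}^{m-1}\,dr\,du.$$

PROOF. Call a point $z$ *inner* if it has the property required of $x$ in (a), and *outer* if it has the property required of $y$.

We first show that a point $z\in\gamma$ with $B(z,b)\cap W=\emptyset$ is inner or outer. We have $\varphi(z)\notin I$, because $z\notin W$. For each $u\in I$, the function $\varphi-u$ has no zero on the connected set $B(z,\rho(u))$. Its sign there is that of $\varphi(z)-u$, which is the same for all $u\in I$.

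Let $t_1$ be the infimum of the times at which $\gamma$ is outer. Let $t_0$ be the supremum of the times up to $t_1$ at which it is inner. Every point of the possibly empty arc $\gamma((t_0,t_1))$ is then at distance less than $b$ from $W$. Since $q\le\omega_{m-1}b^{m+1}/\eta$, we can fix an integer $k=k(m,\eta)$ with

$$k\,(\eta b/2)\,\omega_m(\eta b/4)^m\ge q.$$

*Case 1: the arc reaches distance $4kb$ from $\gamma(t_0)$.* Choose points of the arc at distances $4b,8b,\dots,4kb$ from $\gamma(t_0)$, and a point of $W$ within $b$ of each. Let $U$ be the union of the balls of radius $\eta b/4$ around these $k$ points of $W$. The balls are disjoint. We have $f\ge b-\mathrm d(\cdot,\gamma)>\eta b$ on $W$, so $f\ge\eta b/2$ on $U$. Hence $\mu(U)\ge(1-\eta)q$.

*Case 2: it does not.* Extend $\gamma([t_0,t_1])$ at each end by a piece of $\gamma$ of diameter at most $b$, so as to get a subpath $\gamma'$ from an inner point to an outer point. Define $U\subseteq W$ like $W$, with $\gamma'$ in place of $\gamma$. We have $f(z)\ge\int_0^b\mathbf 1\{\mathrm d(z,\gamma')<r\}\,dr$. The coarea inequality and Lemma 7.2 now give

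$$\mu(U)\ge\int_I\int_0^b\mathcal H^{m-1}\big\{\varphi=u,\ \mathrm d(\cdot,\gamma')<\min\{r,\rho(u)\}\big\}\,dr\,du\ge(1-\eta)q.$$

In both cases $\mathrm d(U,P)\ge\eta b/4$ and $\operatorname{diam}U\le(8k+4)b$. So $\Lambda=4(8k+4)/\eta$ works. □

PROOF OF THEOREM 7.1. If $G$ is not faithful, there are $x,y\in P\cap F^t$, a level $s\ge0$ and a path $\gamma\subseteq F^{s+b}$ from $x$ to $y$, such that $h_G(x,y)\le s$. The set $A=\{p\in P:h_G(x,p)>s\}$ contains $x$ but not $y$. Put $b'=(1-\eta)b$, and note that

$$f-s\ge b-\mathrm d(\cdot,\gamma).\tag{6}$$

(i) Define the 1-Lipschitz function $\varphi(z)=s-\max_{p\in A}\big(f(p)-\mathrm d(p,z)\big)$. For $z\in A$ we have $\varphi(z)\le s-f(z)$. For $z\in P\setminus A$ we have $w(p,z)\le s$ for all $p\in A$, which rearranges to $\varphi(z)\ge f(z)-s$. Together with (6), this gives

$$\varphi(x)\le-b,\qquad\varphi(y)\ge b,\qquad|\varphi|+\mathrm d(\cdot,\gamma)\ge b\ \text{ on }P.$$

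Apply Lemma 7.3 with $I=(-b',b')$ and $\rho(u)=b'-|u|$. The first two inequalities give (a). The third gives (b), since $|\varphi|+\mathrm d(\cdot,\gamma)$ is 2-Lipschitz and less than $b'$ on $W$. Finally,

$$q\ge2\omega_{m-1}\int_0^{b'}\Big(\frac{(b'-u)^m}{m}+u\,(b'-u)^{m-1}\Big)du=\nu(b')=(1-\eta)^{m+1}\nu(b).$$

(ii) Put $\zeta=\eta b$ and $\varphi=\mathrm d(\cdot,A)$. By (6), a sample point at distance less than $b$ from $\gamma$ has $f>s$. At such a point, either $\varphi=0$ or $\varphi>\delta$. This gives (b) for $I=(\zeta,\delta-\zeta)$ and $\rho\equiv b'$.

The connected set $B(x,b')\subseteq F^{t-b}$ is covered by the closed $\zeta$-balls around sample points. The centers of the balls that meet it lie in $B(x,b)$, so they have $f>s$. Since $2\zeta<\delta$, they span a connected subgraph of $R_\delta(P)$, and it contains $x$. They thus belong to $A$, and $\varphi\le\zeta$ on $B(x,b')$. Likewise the centers of the balls that meet $B(y,b')$ all lie outside $A$, so $\varphi>\delta-\zeta$ on $B(y,b')$. This gives (a). Finally,

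$$q\ge(\delta-2\zeta)\,\omega_{m-1}\,b'^{\,m}/m=(1-\eta)^m\kappa(\delta-2\zeta,b).\qquad\square$$

## 8. COUNTING THE PROMINENT PEAKS OF $f$

Let $\alpha_i=\max_{j\ne i}h_f(p_i,p_j)$, with $\alpha_1=0$ if $K=1$. We say that ToMATo *succeeds* if it outputs exactly $K$ clusters and these can be numbered so that, for each $i$ and each $x\in P$ with $f(x)\ge\alpha_i+\tau+\xi$,

$$x\text{ belongs to cluster }i\iff h_f(x,p_i)>\alpha_i.$$

The second requirement locates the upper part of each cluster, in the manner of [Chazal et al. 2013, Theorem 10.1].

**THEOREM 8.1.** *For every $\varepsilon\in(0,1)$ there are $C=C(m,\varepsilon)$ and $r_0=r_0(\mathbb X,\varepsilon)>0$, with $r_0=\infty$ for $\mathbb X=\mathbb R^m$, such that the following holds. Let $f$ be a $c$-Lipschitz, $(d_1,d_2)$-separated density with $g=d_2-d_1\le c\,r_0$. For every $n$, ToMATo succeeds with probability at least $1-C\,\Phi_n\big((1-\varepsilon)q\big)$ in each of these cases.*

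(i) *The graph is $\Gamma_c(P)$, $d_1<\tau<d_2$, and $q=\min\{\nu(\tau-d_1),\ \sigma(d_2-\tau)\}$.*

(ii) *The graph is $R_\delta(P)$, $d_1\ge Cg$, each of $c\delta$, $\tau-d_1$ and $d_2-c\delta/2-\tau$ is at least $\varepsilon g$, and $q=\kappa(\delta,\tau-d_1)$.*

PROOF. Put $a=d_2-\tau-\xi$. Choose $\eta\le\varepsilon/4$ so small that $(1-2\eta/\varepsilon)(1-\eta)^{2m+3}\ge1-\varepsilon$, and put $b=(1-\eta)(\tau-d_1)$. Choose $r_0$ so that Lemma 6.2 and Theorem 7.1 apply at the scales used below. We show that the following two events imply success, and then bound their probabilities.

(A) The graph is $b$-faithful above $\tau$.

(B) Each $p_i$ has a sample point $x_i$ within distance $a$.

*There are at least $K$ clusters.* We have $f(x_i)\ge h_f(x_i,p_i)\ge f(p_i)-a>\tau$, so the entry of $x_i$ is output. Let $i\ne j$. Since $a<d_2$, inequality (4) and Lemma 5.2(i) give $h_f(x_i,x_j)\le\min\{f(p_i),f(p_j)\}-d_2$. By (5),

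$$h_G(x_i,x_j)\le\min\{f(x_i),f(x_j)\}+a-d_2+\xi=\min\{f(x_i),f(x_j)\}-\tau.$$

By Lemma 5.3(ii) and (4), the points $x_i$ and $x_j$ have different roots.

*There are at most $K$ clusters.* Assign to each output root $v$ an index $i$ with $h_f(v,p_i)\ge f(v)-d_1$, using Lemma 5.2(ii). Suppose that two roots $v,v'$ receive the same index, and put $s=\min\{f(v),f(v')\}-\tau\ge0$. Then $h_f(v,v')\ge s+\tau-d_1>s+b$. By (A), $h_G(v,v')>s$, which contradicts Lemma 5.3(i). The assignment is therefore injective. By the previous step it is a bijection, and we use it to number the clusters.

*The clusters are correctly located.* Let $x\in P$ have $f(x)\ge\alpha_i+\tau+\xi$. Its root $v$ is output, say with number $j$. By Lemma 5.3(ii) and (5), $h_f(x,v)>\alpha_i$. Also $h_f(v,p_j)\ge f(x)-d_1>\alpha_i$. Hence $h_f(x,p_j)>\alpha_i$. By (4) and the definition of $\alpha_i$, we have $h_f(x,p_i)>\alpha_i$ exactly when $j=i$.

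*Probabilities in case* (i). If (A) fails, Theorem 7.1(i) gives a hole of mass at least $(1-\eta)^{2m+3}\nu(\tau-d_1)\ge(1-\varepsilon)q$, and Lemma 6.2 bounds the probability of this event. The balls $B(p_i,a)$ are disjoint. Each has mass at least $(1-\eta)\sigma(a)\ge(1-\varepsilon)q$, because $f\ge d_2-\mathrm d(\cdot,p_i)$. So there are at most $1/((1-\varepsilon)q)$ of them, and (B) fails with probability at most $\Phi_n((1-\varepsilon)q)$.

*Probabilities in case* (ii). Put $\zeta=\eta b$. The hypotheses give $\eta\varepsilon g/2\le\zeta\le a$ and $2\zeta<\delta\le2g\le b/\eta$.

Suppose that some $z\in F^{d_1}$ is farther than $\zeta$ from $P$. The ball $B(z,\zeta/2)$ has mass at least $\frac14d_1\omega_m(\zeta/2)^m$, whereas $q\le2\omega_{m-1}g^{m+1}/m$. If $C$ is large enough, this ball is a $(\zeta/2,2,q)$-hole.

Otherwise (B) holds, and Theorem 7.1(ii) applies with $t=\tau$, because $\tau-b>d_1$. A failure of (A) then gives a hole of mass at least $(1-\eta)^{2m+1}(1-2\eta/\varepsilon)\,q\ge(1-\varepsilon)q$. Two applications of Lemma 6.2 finish the proof. □

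**COROLLARY 8.2.** *Fix $\mathbb X$, $c$ and $\varepsilon>0$. Let $g\to0$ and $g/d_1\to0$, and put $n_0=\nu(g)^{-1}\log(1/\nu(g))$. With suitable parameters, ToMATo succeeds with probability tending to 1, uniformly over the $c$-Lipschitz $(d_1,d_2)$-separated densities:*

- *on the cone graph, if $n\ge(1+\varepsilon)\,n_0$;*
- *on the Rips graph, if $n\ge(1+\varepsilon)\,2(1+1/m)^m\,n_0$.*

PROOF. Apply Theorem 8.1 with a small $\varepsilon'$ in place of $\varepsilon$. Take $\tau=d_2-\xi-\varepsilon'g$, and take $\delta=2g/(m+1)$ for the Rips graph. By Section 3, $q$ is eventually $1-O(\varepsilon')$ times $\nu(g)$ in the first case, and $1-O(\varepsilon')$ times the left-hand side of (3) in the second. For $\varepsilon'$ small enough we get $(1-\varepsilon')nq\ge(1+\varepsilon/2)\log(1/\nu(g))$. The probability of failure is then $O(\nu(g)^{\varepsilon/2})$. □

## 9. OPTIMALITY OF THE BOUNDS

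In this section $\mathbb X=\mathbb R^m$ and $d_1>0$. We also assume that $\nu(d_2)$ is below a small constant depending only on $m$, so that a few peaks of height about $d_2$ fit within total mass 1.

A *method* is any possibly randomized rule that guesses $K(f)$ from the coordinates of the sample points and the values of $f$ at them. It may depend on $c$, $d_1$ and $d_2$. Let $E_n$ be the infimum over all methods of the worst-case error probability on the $c$-Lipschitz $(d_1,d_2)$-separated densities.

**THEOREM 9.1.**

(i) *For all $n$, $E_n\ge\frac12\big(1-\min\{2q^*,\nu(g)\}\big)^n$. Consequently,*

$$1-\min\{2q^*,\nu(g)\}\le\liminf_{n\to\infty}E_n^{1/n}\le\limsup_{n\to\infty}E_n^{1/n}\le1-q^*.$$

(ii) *Fix $\delta>0$ and $\tau\in(d_1,\ d_2-c\delta/2)$. The worst-case error probability $E_n'$ of ToMATo on $R_\delta(P)$ satisfies $\liminf_n(E_n')^{1/n}\ge1-\kappa(\delta,\tau-d_1)$.*

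**THEOREM 9.2.** *Fix $m$, $c$ and $\lambda>0$. Let $g\to0$, with $n\le\lambda\,\nu(g)^{-1}\log(1/\nu(g))$. Then $E_n\ge\frac12-o(1)$ in each of these cases:*

(i) *$\lambda<2/3$;*

(ii) *$\lambda<1$ and $\nu(d_2)^2\le\nu(g)$.*

Both proofs use one construction: a main peak and several satellites, joined by ridges that can be cut.

*The network.* Fix heights $0<b<H<2d_2$ and positive integers $N_1,N_2,N_3$. Put $\ell=4b$, $L=(N_3+1)\ell$, and $y_{k,j}=k(N_2\ell+4d_2)+j\ell$ for $1\le k\le N_1$ and $1\le j\le N_2$. In the plane of the first two coordinates, let $\Sigma$ be the union of:

- the *rows* $[0,L]\times\{y_{k,j}\}$;
- the segments from the origin to $(0,y_{N_1,N_2})$ and to the *main peak* $s_0=(-2d_2,0)$;
- for each $k$, the segments from $(L,y_{k,1})$ to $(L,y_{k,N_2})$ and to the *satellite* $s_k=(L+2d_2,\ y_{k,1})$.

Define a 1-Lipschitz function on $\mathbb R^m$ by

$$z\mapsto\max\Big\{0,\ \ b-\mathrm d(z,\Sigma),\ \ 2d_2-|z-s_0|,\ \ \max_{k\ge1}\big(H-|z-s_k|\big)\Big\}.$$

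The tube around a segment of length $l$ has mass $O((l+b)b^m)$. So the total mass is

$$O\big(N_1\,\nu(d_2)+N_1N_2N_3\,\nu(b)\big),\tag{7}$$

with a constant depending only on $m$.

*Switches.* Each row carries $N_3$ switches, centered at the points $o=(i\ell,\ y_{k,j})$ with $1\le i\le N_3$. Write $z-o=(u,z')\in\mathbb R\times\mathbb R^{m-1}$. The switch is the double cone $\{|u|+|z'|<b\}$, on which the function equals $b-|z'|$. To *open* the switch is to replace these values by $|u|$.

The two formulas agree on the boundary of the switch, so the function stays 1-Lipschitz. It now vanishes on a whole cross-section of the tube around the row. Direct integration shows that a switch has mass $\nu(b)$ when closed and $\nu(b)/2$ when open. We open at most one switch per row. A row with no open switch is *intact*, and a satellite is *linked* if one of its $N_2$ rows is intact.

*The peaks.* Every point with positive value can reach some $s_k$ without descending. If its value comes from a cone, it moves straight to the apex. Otherwise it moves to the nearest point of $\Sigma$, and then along $\Sigma$ away from the open switch of its row, if there is one. Near an open switch the function is $\min\{b-|z'|,|u|\}$, which does not decrease under these moves. Hence the only peaks are the $s_k$.

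The main peak has infinite prominence. The function is at most $b$ on the sphere of radius $H$ around a satellite, so a linked satellite has prominence $H-b$. An unlinked satellite is the only peak in its component of the set of positive values, so it has prominence $H$.

*Bumps.* A *bump* is a function $\min\{d_1/2,\ (r-|z-z_0|)_+\}$. It can be given any mass by the choice of $r$. We place bumps with disjoint supports far to the left of the network, where each adds one peak of prominence less than $d_1$. Whenever the mass of the construction is below 1, a final bump completes it to a density.

PROOF OF THEOREM 9.1. (i) Fix $a\in[0,g)$ and a small $\iota\in(0,d_1)$. Take $N_1=N_2=N_3=1$, $H=d_2+\iota$ and $b=g-a+2\iota$. In $f_0$, open the switch. In $f_1$, leave it closed and truncate the satellite at height $H-a$. Add a bump to the lighter of the two functions to equalize their masses, and complete both by the same final bump.

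The satellite has prominence $H>d_2$ in $f_0$, and $H-a-b=d_1-\iota$ in $f_1$. So both densities are separated, with $K(f_0)=2$ and $K(f_1)=1$.

Since both integrate to 1, the set $\{f_0\ne f_1\}$ has the same mass $\pi$ under both. Computing it for the density without the equalizing bump gives

$$\pi\le\nu(b)+\omega_ma^m\Big(H-\frac{ma}{m+1}\Big).$$

The two laws of the data coincide on the event that $P$ misses this set. The two error probabilities of any method therefore add up to at least $(1-\pi)^n$. Letting $\iota\to0$ gives

$$E_n\ge\tfrac12\big(1-\nu(g-a)-\sigma(a)\big)^n.$$

Now take either $a=0$ or the value of $a$ with $\nu(g-a)=\sigma(a)=q^*$. The upper bound on $E_n^{1/n}$ follows from Theorem 8.1(i), as $\varepsilon$ is arbitrary there.

(ii) Take $N_1=N_2=1$, $H=\tau+\iota$ and $b=\tau-d_1+2\iota$, with all switches closed. Let $N_3\ge1$ be the least integer for which $L\ge\delta+4b$. Since $\delta<2g$, the mass (7) is $O(\nu(d_2))$. The resulting density is separated, with $K(f)=1$.

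The slab of points whose first coordinate lies in $[2b,\ 2b+\delta]$ has mass $\kappa(\delta,b)$. With probability $(1-\kappa(\delta,b))^n$ it misses $P$, and then no Rips edge crosses it. Conditionally on this event, with probability tending to 1, both sides contain sample points with $f\ge\tau$. ToMATo then outputs at least two clusters. Take $n$-th roots and let $\iota\to0$. □

PROOF OF THEOREM 9.2. Take $H=d_2+\iota$ and $b=g+2\iota$, with $0<\iota<d_1$ and $\iota=o(g)$. Every density of the construction is then separated, and $K(f)-1$ is the number of unlinked satellites. Write $\nu=\nu(b)\sim\nu(g)$ and $N=1/\nu$.

- In case (i), fix $\lambda'\in(\lambda,2/3)$ and take $N_1=1$, $N_2=\lceil N^{\lambda'/2}\rceil$, $N_3=\lceil N^{\lambda'}\rceil$.
- In case (ii), fix $\lambda'\in(\lambda,1)$ and take $N_2=1$, $N_1=N_3=\lceil N^{\lambda'/2}\rceil$.

In both cases the mass (7) is eventually below $\frac12$, and

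$$N_1N_2\ge N^{\lambda'/2},\qquad N_1N_3\ge N^{\lambda'}.\tag{8}$$

Prepare $J=N_1N_2$ *spare* bumps of mass $\nu/2$ each. Their total mass is $o(1)$.

*Two families.* We use only configurations in which each satellite has at most one intact row. Put $j=\lfloor N_1/2\rfloor$. Let $\mathcal F_0$ consist of all those with $j$ linked satellites and all the spare bumps. Let $\mathcal F_1$ consist of all those with $j+1$ linked satellites and exactly one spare bump missing. All these functions have the same mass, so one common final bump turns them into densities. The count $K$ is constant on each family, and the two values differ.

Call $f_0\in\mathcal F_0$ and $f_1\in\mathcal F_1$ *related* if $f_1$ is obtained from $f_0$ by closing one switch and deleting one spare bump. Each $f_0$ has $(N_1-j)N_2J$ relatives, and each $f_1$ has $(j+1)N_3$. Related densities agree outside the union $U(f_0,f_1)$ of that switch and the support of that bump. This set has mass $\nu$ under both.

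*A common reference law.* Under $\mathbb P_i$, draw $f_i$ uniformly from $\mathcal F_i$ and then draw $P$ from $f_i$. Let $Z_i$ be the number of relatives of $f_i$ whose set $U$ misses $P$.

Under $\mathbb Q$, draw a related pair uniformly, and then draw $P$ from either member, conditioned to miss $U(f_0,f_1)$. The observed data do not depend on which member is used. All members of $\mathcal F_i$ have the same number of relatives, and each set $U$ is missed with probability $(1-\nu)^n$. The law of $(f_i,P)$ under $\mathbb Q$ therefore has density $Z_i/\mathbb E_iZ_i$ with respect to $\mathbb P_i$. It follows that the total variation distance between the laws of the data under $\mathbb P_0$ and $\mathbb P_1$ is at most

$$\sum_{i=0,1}\mathbb E_i\big(1-Z_i/\mathbb E_iZ_i\big)_+.\tag{9}$$

*Concentration.* Condition on $f_i$. The variable $Z_1$ counts the empty sets among $(j+1)N_3$ disjoint sets of mass $\nu$. The variable $Z_0$ is a product $Z'Z''$, where $Z'$ and $Z''$ count the empty sets among $(N_1-j)N_2$ and $J$ disjoint sets of mass $\nu/2$.

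Both $j+1$ and $N_1-j$ are at least $N_1/2$. By (8) and the bound on $n$, each of $Z_1$, $Z'$ and $Z''$ has mean at least $N^{(\lambda'-\lambda)/2-o(1)}$, which tends to infinity. The events that two disjoint sets are empty are negatively correlated, so each variance is at most the mean. By Chebyshev's inequality, each of the three counts divided by its mean tends to 1 in probability. Moreover,

$$\frac{\mathbb E_0Z'\ \mathbb E_0Z''}{\mathbb E_0Z_0}=\frac{(1-\nu/2)^{2n}}{(1-\nu)^n}\to1,$$

because $n\nu^2\to0$. So (9) tends to 0, and the error probabilities of any method under $\mathbb P_0$ and $\mathbb P_1$ add up to at least $1-o(1)$. □

## 10. CONCLUSION

When the gap is small, the difficulty of counting prominent peaks is set by the mass $\nu(g)$ of a double cone. ToMATo attains this limit on the cone graph, and it comes within a factor $2e$ of it on a well-tuned Rips graph.

Three questions remain open. For fixed $d_2$, we have located the optimal sample size only between $\frac23n_0$ and $n_0$. Our prefactors depend heavily on $m$, and the thresholds may differ when the dimension grows with the sample. Finally, our results concern exact density values, and they do not give the optimal constants when $f$ must be estimated from the sample.

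## REFERENCES

A. Ambainis. 2002. Quantum lower bounds by quantum arguments. *J. Comput. System Sci.* 64, 750–767.

H. Anai, F. Chazal, M. Glisse, Y. Ike, H. Inakoshi, R. Tinarrage, and Y. Umeda. 2020. DTM-based filtrations. In *Topological Data Analysis*, Abel Symposia 15. Springer.

L. Andrianirina and M. Carrière. 2026. ToMAToMP: Robust and multi-parameter topological clustering. arXiv:2605.14824.

E. Arias-Castro and W. Qiao. 2022. Clustering by hill-climbing: Consistency results. arXiv:2202.09023.

J. Bokowski and E. Sperner Jr. 1979. Zerlegung konvexer Körper durch minimale Trennflächen. *J. Reine Angew. Math.* 311/312, 80–100.

K. Chaudhuri and S. Dasgupta. 2010. Rates of convergence for the cluster tree. In *Advances in Neural Information Processing Systems 23*, 343–351.

K. Chaudhuri, S. Dasgupta, S. Kpotufe, and U. von Luxburg. 2014. Consistent procedures for cluster tree estimation and pruning. arXiv:1406.1546.

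F. Chazal, L. J. Guibas, S. Y. Oudot, and P. Skraba. 2013. Persistence-based clustering in Riemannian manifolds. *J. ACM* 60, 6.

O. Chubet, K. Gardner, and D. Sheehy. 2022. A theory of sub-barcodes. arXiv:2206.10504.

H. Federer. 1969. *Geometric Measure Theory*. Springer.

H. Henneuse. 2024. Persistence-based modes inference. arXiv:2407.15449.

S. Kpotufe and U. von Luxburg. 2011. Pruning nearest neighbor cluster trees. In *Proc. ICML*. arXiv:1105.0540.

E. J. McShane. 1934. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.

M. Penrose. 2003. *Random Geometric Graphs*. Oxford University Press.

A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

D. Wang, X. Lu, and A. Rinaldo. 2019. DBSCAN: Optimal rates for density-based cluster estimation. *J. Mach. Learn. Res.* 20. arXiv:1706.03113.
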